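# Explainable Clustering via Exemplars: A Better Euclidean Guarantee and the Exact Threshold for General Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In clustering via exemplars, each instance must lie within distance $\epsilon$ of an exemplar in its own cluster. Davidson et al. obtain diameter $2(D^*+\epsilon)$ with $O(N^*\log n)$ exemplars, where $D^*$ is the optimal diameter of a $k$-clustering and $N^*$ is the size of a smallest exemplar set. For Euclidean data of any dimension and any $k$, we reduce the diameter to
$$2\sqrt{(D^*)^2+\sqrt{2+4\delta}\,D^*\epsilon+\epsilon^2},$$
using $O(\delta^{-1}N^*\log n)$ exemplars and the same $O(n^2)$ time. The underlying bound on cluster radius is sharp. For general metrics we determine the best possible diameter guarantee. It is $2\epsilon$ when $\epsilon\ge D^*$. When $\epsilon<D^*$ it is $2(D^*+\epsilon)$ unless P = NP, even with a constant factor more clusters and $n^{0.99}N^*$ exemplars. Our Euclidean guarantee is therefore unattainable in general metrics unless P = NP.

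## 1 Introduction

When images or sentences are clustered through a learned embedding, the coordinates say little to a reader. Davidson, Livanos, Gourru, Walker, Velcin and Ravi [1] proposed explaining each cluster by a few of its members, called exemplars, such that every member is within distance $\epsilon$ of one of them. Their main theorem gives an $O(n^2)$-time algorithm with cluster diameter at most $2(D^*+\epsilon)$ and $O(N^*\log n)$ exemplars.

The factor 2 on $D^*$ and the factor $\log n$ come from the classical diameter and set cover problems. The term $2\epsilon$ is the cost of solving the two together, and it can nearly double the diameter. We study how much of this cost is necessary.

**Core Idea.** In [1], an exemplar on the edge of a cluster may bring in neighbors that lie a full distance $\epsilon$ further out. We forbid an exemplar to explain neighbors that lie too far out. In Euclidean space the forbidden neighbors have small variance, and we show that this lets them explain one another cheaply.

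**Contributions.**

1. For Euclidean data we obtain the diameter bound in the abstract for every $0<\delta<1/2$ (Theorem 1). It is strictly below $2(D^*+\epsilon)$ whenever $D^*>0$. The additive term approaches $\sqrt2\,\epsilon$ for small $\delta$ and $\epsilon/D^*$. For a suitable constant $\delta$, it is at most $1.7\epsilon$ for all $\epsilon\le D^*$.
2. The algorithm converts any cover by $k$ balls into an explained clustering. Its bound on the radius is optimal as $\delta\to0$, and a factor $\Omega(1/\delta)$ in the number of exemplars is necessary (Theorem 2).
3. In any metric with $\epsilon\ge D^*$, a simple procedure achieves diameter $2\epsilon$, which is optimal (Theorem 3).
4. For every fixed rational ratio $\epsilon/D^*<1$, beating $2(D^*+\epsilon)$ in general metrics is NP-hard. This holds even in comparison with a single solution that is both compact and explained (Theorem 4). The basic hardness already holds for $k=18$ (Theorem 5).

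**Organization.** Section 2 outlines the arguments and Section 3 gives definitions. Section 4 contains the results and proofs. Related work and open questions follow.

## 2 Overview of Our Approach

**Trimming Neighborhoods.** We fix $k$ centers and assign each potential exemplar to its nearest one. We intersect the exemplar's neighborhood with a ball around that center, and run greedy set cover on the trimmed neighborhoods. The diameter bound then holds by construction, and the work lies in counting exemplars.

**Controlling Repeated Trimming.** Instances trimmed from one neighborhood need new exemplars, whose neighborhoods are trimmed in turn. We handle this with a potential that compares the size of a set with its variance. A set of maximum potential always contains an exemplar with a large trimmed neighborhood.

**Why General Metrics Are Harder.** Our main reduction combines two obstacles. An unsatisfiable formula forces some exemplars to serve instances on two different sides, which costs $2\epsilon$. A graph of large chromatic number forces two distant exemplars of this kind into one cluster, which costs $2D^*$. We lay out the gadgets on a graph of large girth so that the costs add.

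## 3 Definitions

### 3.1 Basic Definitions

Let $X$ be a set of $n\ge2$ instances with a metric $d$, and let $\epsilon>0$. The *neighborhood* of $f\in X$ is $S_f=\{x\in X:d(x,f)\le\epsilon\}$. We write $N^*$ for the least number of neighborhoods that cover $X$.

A *$k$-clustering* partitions $X$ into at most $k$ clusters. (The algorithm of [1] may also leave clusters empty.) Its *diameter* is the largest distance within a cluster, and $D^*$ is the least diameter of a $k$-clustering. An *explained $k$-clustering* also specifies a set $A\subseteq X$ of *exemplars* such that each instance is within distance $\epsilon$ of an exemplar in its own cluster. The exemplar sets of different clusters are thus disjoint.

The *radius* of a Euclidean set is that of its smallest enclosing ball. For a finite nonempty Euclidean set $P$ with centroid $\mu_P$, put $\operatorname{Var}(P)=|P|^{-1}\sum_{x\in P}\|x-\mu_P\|^2$. Every point $f$ satisfies
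$$\frac1{|P|}\sum_{x\in P}\|x-f\|^2=\operatorname{Var}(P)+\|\mu_P-f\|^2. \tag{1}$$
In particular, the squared radius of $P$ is at least $\operatorname{Var}(P)$. For $-1/2<\delta\le1/2$, define
$$\rho_\delta(R)=\sqrt{R^2+\sqrt{2+4\delta}\,R\epsilon+\epsilon^2}.$$
In this notation the guarantee of [1] is $2\rho_{1/2}(D^*)$. As in [1], running times count a distance evaluation as one step.

### 3.2 Additional Definitions and Known Results

We write $\chi(G)$ for the chromatic number of a graph $G$. A CNF formula is *monotone* if each clause is *positive* (no literal is negated) or *negative* (all literals are negated).

**Fact 1** (Gonzalez [2]). In $O(nk)$ time one can choose $k$ instances as centers so that every instance is within distance $D^*$ of a center.

**Fact 2** ([3, problem LO2]). Satisfiability of monotone formulas is NP-complete.

**Fact 3** (a weak form of Zuckerman's gap reduction [4]). A CNF formula can be mapped in polynomial time to a graph $G$ on $p$ nodes and a positive integer $\kappa$, such that $\chi(G)\le\kappa$ if the formula is satisfiable and $\chi(G)>\kappa\sqrt p$ otherwise.

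**Fact 4** (Lazebnik and Ustimenko [5]). For every prime $q$ there is a $q$-regular bipartite graph with $q^5$ nodes per side and girth at least 10. It can be constructed in time polynomial in $q$.

**Fact 5** (Wrochna and Živný [6]). It is NP-hard to distinguish $\chi(G)\le6$ from $\chi(G)>19$.

### 3.3 Main Problem Formulations

**(a) Simultaneous Construction of Clusters and Exemplars (SCCE)** [1]

*Given:* $X$, $k$ and $\epsilon$.

*Requirement:* Find an explained $k$-clustering. Its diameter is compared with $D^*$ and its number of exemplars with $N^*$.

The two optima in (a) need not be attained by the same solution, so we also consider the following version.

**(b) Joint SCCE**

*Given:* $X$, $k$, $\epsilon$ and an integer $N\ge N^*$.

*Requirement:* Find an explained $k$-clustering. Its number of exemplars is compared with $N$. Its diameter is compared with $D_N$, the least diameter of an explained $k$-clustering with at most $N$ exemplars.

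## 4 Algorithmic Results

### 4.1 An Approximation Algorithm for Euclidean SCCE

> **Algorithm 1.** *Input:* Euclidean $X$, $k$, $\epsilon$, and $\delta\in(0,1/2)$.
>
> 1. **Center Selection.** Choose $k$ centers by Fact 1. Let $c(x)$ be a center nearest to $x$, and let $R=\max_x d(x,c(x))$.
> 2. **Neighborhood Trimming.** For each $f\in X$, let $T_f=\{x\in S_f:d(x,c(f))\le\rho_\delta(R)\}$.
> 3. **Exemplar Selection.** Start with $A=\emptyset$ and $U=X$. While $U\ne\emptyset$, choose $f\in X$ maximizing $|T_f\cap U|$, add $f$ to $A$, and remove $T_f$ from $U$.
> 4. **Assignment.** Put each $f\in A$ in the cluster indexed by $c(f)$. Put each $x\notin A$ in the cluster of one exemplar $f$ with $x\in T_f$.

**Theorem 1.** *Algorithm 1 returns an explained $k$-clustering with the following properties.*

*(i) Every cluster has radius at most $\rho_\delta(R)$. Hence the diameter is at most*
$$2\rho_\delta(D^*)=2\sqrt{(D^*)^2+\sqrt{2+4\delta}\,D^*\epsilon+\epsilon^2}.$$
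*(ii) There are at most $\lceil(1+1/\delta)N^*\ln n\rceil$ exemplars.*

*The radius bound and (ii) remain valid if Step 1 uses any $k$ points of the ambient space as centers.*

The proof uses the potential
$$\Phi(P)=|P|\left(\frac{\epsilon^2}{2}-\operatorname{Var}(P)\right),\qquad \Phi(\emptyset)=0.$$
We first show that trimmed instances have large potential.

**Lemma 1.** *For every $f\in X$ and $Q\subseteq S_f\setminus T_f$,*
$$0\le\sum_{x\in Q}\left(\epsilon^2-\|x-f\|^2\right)\le\Phi(Q)-\delta\epsilon^2|Q|.$$

**Proof:** The first inequality holds because $Q\subseteq S_f$. For the second, assume $Q\neq\emptyset$ and write $c=c(f)$. Each $x\in Q$ satisfies
$$\rho_\delta(R)^2<\|x-c\|^2\le\epsilon^2+2\langle x-f,f-c\rangle+R^2.$$
Hence $\langle x-f,f-c\rangle>\sqrt{1/2+\delta}\,R\epsilon$. Averaging over $Q$ and applying Cauchy–Schwarz gives
$$\|\mu_Q-f\|\,R>\sqrt{1/2+\delta}\,R\epsilon.$$
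Thus $R>0$ and $\|\mu_Q-f\|^2>(1/2+\delta)\epsilon^2$. By (1), the sum in the lemma equals
$$|Q|\left(\epsilon^2-\operatorname{Var}(Q)-\|\mu_Q-f\|^2\right)\le\Phi(Q)-\delta\epsilon^2|Q|. \qquad\blacksquare$$

Next we show that large potential guarantees a good greedy step.

**Lemma 2.** *Let $U\subseteq X$ and $m=\max_{f\in X}|T_f\cap U|$. Then $|S_e\cap U|\le(1+1/\delta)m$ for every $e\in X$.*

**Proof:** Let $P$ maximize $\Phi$ over the subsets of $U$. We claim that $\Phi(P)\le m\epsilon^2$. This is clear if $P$ is empty. Otherwise, averaging (1) over $f\in P$ gives
$$\frac1{|P|}\sum_{f\in P}\sum_{x\in P}\left(\epsilon^2-\|x-f\|^2\right)=|P|\left(\epsilon^2-2\operatorname{Var}(P)\right)=2\Phi(P).$$
Fix $f\in P$ whose inner sum is at least $2\Phi(P)$, and split that sum into three parts.

- Instances outside $S_f$ contribute negative terms.
- Instances in $T_f$ contribute at most $m\epsilon^2$ in total.
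- The remaining set $Q=P\cap(S_f\setminus T_f)$ contributes at most $\Phi(Q)$ by Lemma 1, and $\Phi(Q)\le\Phi(P)$ by the choice of $P$.

Therefore $2\Phi(P)\le m\epsilon^2+\Phi(P)$, which proves the claim.

Now let $Q'=U\cap(S_e\setminus T_e)$. Lemma 1 gives $\delta\epsilon^2|Q'|\le\Phi(Q')\le\Phi(P)\le m\epsilon^2$, so $|Q'|\le m/\delta$. Since $|T_e\cap U|\le m$, the lemma follows. ∎

**Proof of Theorem 1:** We have $f\in T_f$ for every $f$, because $R\le\rho_\delta(R)$. So Step 3 terminates, and Step 4 places every instance with an exemplar within distance $\epsilon$. Every member of a cluster is within $\rho_\delta(R)$ of the corresponding center. Since $R\le D^*$, Part (i) follows.

Put $B=(1+1/\delta)N^*$. In each iteration of Step 3, some neighborhood $S_e$ contains at least $|U|/N^*$ instances of $U$. By Lemma 2, the iteration removes at least $|U|/B$ instances. After $j\ge1$ iterations, $|U|\le n(1-1/B)^j<n\exp(-j/B)$. Hence there are at most $\lceil B\ln n\rceil$ iterations, proving Part (ii).

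The choice of centers was used only to obtain $R\le D^*$. ∎

**Running time of Algorithm 1:** Step 1 takes $O(nk)$ time, and Steps 2 and 4 take $O(n^2)$. In Step 3 we maintain the counters $|T_f\cap U|$. Selecting an exemplar or removing an instance costs $O(n)$, so the total is $O(n^2)$ for every $\delta$.

**Remark:** The bound $2\rho_\delta(D^*)$ is convex in $\epsilon$. For $\epsilon\le D^*$ it is therefore at most
$$2D^*+\left(2\sqrt{2+\sqrt{2+4\delta}}-2\right)\epsilon. \tag{2}$$
The coefficient of $\epsilon$ is below $1.77$ for $\delta=1/10$ and below $1.7$ for $\delta=1/200$.

Better centers are available when $k$ is constant.

**Corollary 1.** *For fixed $k$ and $\eta>0$, Euclidean SCCE has a polynomial-time algorithm with $O(N^*\log n)$ exemplars and diameter at most $(1+\eta)\sqrt{2(D^*)^2+4D^*\epsilon+4\epsilon^2}$.*

**Proof:** By Jung's theorem, a Euclidean set of diameter at most $D^*$ has radius at most $D^*/\sqrt2$. For fixed $k$ and $\eta'>0$, the least radius of $k$ balls covering $X$ can be approximated within a factor $1+\eta'$ in polynomial time [7]. Use the centers of these balls in Step 1. The diameter is then at most $2(1+\eta')\rho_\delta(D^*/\sqrt2)$, which gives the claim for small constants $\eta'$ and $\delta$. ∎

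### 4.2 Sharpness of the Radius Bound

The next result assumes nothing about running time.

**Theorem 2.** *Fix $R\ge\epsilon$ and $\delta\in(-1/2,0)\cup(0,1/40]$. There are an integer $k$ and a Euclidean set $X$, covered by $k$ balls of radius $R$, such that every explained $k$-clustering with cluster radii at most $\rho_\delta(R)$ has*

*(i) at least $N^*/(12\delta)$ exemplars if $\delta>0$;*

*(ii) at least $n/6$ exemplars if $\delta<0$.*

*In case (ii), $n$ can be arbitrarily large while $k$ and $N^*$ stay bounded.*

**Proof:** Scale so that $\epsilon=1$. If $\delta>0$, let $\theta=2\delta$ and $M=\lfloor1/(5\delta)\rfloor\ge1/(6\delta)$. If $\delta<0$, let $\theta=\delta/2$ and let $M\ge2$ be any integer. In both cases $\delta<\theta\le1/20$ and $2\theta M<1$. Put
$$\ell=\sqrt{1/2+\theta},\qquad\sigma=\sqrt{1/2-\theta},\qquad\Lambda=(R+\ell)^2+\sigma^2=\rho_\theta(R)^2.$$
Then $1/2<\ell<3/4$. Choose an integer $q$ with $(1-1/q)\Lambda>\rho_\delta(R)^2$, and let $m=4q^2$.

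*Construction.* Take the vertices of the cube $\{0,2R\}^{2m-1}$ that have $m-1$ or $m$ nonzero coordinates, and let $k$ be their number. The cube edges between them form an $m$-regular bipartite graph with $E=2kq^2$ edges.

Call the midpoint of each such edge its *root*. Call the two points of the edge at distance $\ell$ from the root its *anchors*. Center at each anchor a regular simplex with $M$ vertices and circumradius $\sigma$, using new coordinates for each simplex. The simplex vertices are *leaves*. The set $X$ consists of the roots and leaves, so $n=E(2M+1)$.

Each leaf is at distance 1 from its root, so $N^*\le E$. Its squared distance to the nearer end of its edge is $(R-\ell)^2+\sigma^2=R^2-2R\ell+1\le R^2$. Thus the balls of radius $R$ at the $k$ cube vertices cover $X$.

A leaf can be explained only by itself or its root, because its other squared distances exceed 1:

- To a leaf of the same simplex, it is $2\sigma^2M/(M-1)=(M-2\theta M)/(M-1)>1$.
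- To a leaf of another simplex, it is at least $2\sigma^2+\min\{4\ell^2,2(R-\ell)^2\}>1-2\theta+1/8>1$.
- To another root, it is at least $\sigma^2+R^2>1$.

*Counting exemplars.* Suppose an explained $k$-clustering has fewer than $EM/2$ exemplars. Call an edge *intact* if both of its simplices contain a non-exemplar. The root of an intact edge shares its cluster with a leaf from each simplex. More than $E/2=kq^2$ edges are intact, so some cluster $C$ contains the roots of more than $q^2$ intact edges. By Kőnig's theorem, these edges include either $q$ with a common end or $q$ that are pairwise disjoint.

*Case 1: $q$ edges share an end $w$.* For each edge, take a leaf in $C$ from the simplex farther from $w$. The vectors from $w$ to these leaves are orthogonal and have squared length $\Lambda$. So the leaves have variance $(1-1/q)\Lambda$.

*Case 2: $q$ edges are pairwise disjoint.* Any two of their roots have squared distance at least $6R^2$. Indeed, two parallel edges have equally many nonzero fixed coordinates, so their roots differ by $2R$ in at least two coordinates. The roots of nonparallel edges differ by $R$ in two coordinates. They also differ by $2R$ in a third, since otherwise the edges would be adjacent sides of a square.

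The $q$ roots therefore have variance at least $3R^2(1-1/q)$. Take one leaf in $C$ from each of the $2q$ simplices. Passing from roots to anchors adds $\ell^2$ to the variance, and the new coordinates add $(1-1/(2q))\sigma^2$. The total is at least $(1-1/q)(3R^2+1)\ge(1-1/q)\Lambda$.

In both cases $C$ has radius greater than $\rho_\delta(R)$. Hence at least $EM/2$ exemplars are needed. This is at least $N^*/(12\delta)$ in case (i) and at least $n/6$ in case (ii). Neither $k$ nor $E$ depends on the choice of $M$ in case (ii). ∎

### 4.3 General Metrics When $\epsilon\ge D^*$

**Theorem 3.** *If $\epsilon\ge D^*$, an explained $k$-clustering with diameter at most $2\epsilon$ and at most $\lceil N^*\ln n\rceil$ exemplars can be found in $O(n^2)$ time. For every $0<D\le\epsilon$, there are arbitrarily large inputs with $D^*=D$ and $N^*=1$ on which diameter below $2\epsilon$ requires at least $(n-1)/2$ exemplars.*

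**Proof:** Greedy set cover on the neighborhoods gives an exemplar set $A$ with $|A|\le\lceil N^*\ln n\rceil$. If $|A|\le k$, give each exemplar its own cluster and assign every other instance to an exemplar that covers it. Otherwise use the $k<|A|$ centers of Fact 1 as exemplars, and assign each instance to a nearest center. Either way, each cluster lies within distance $\epsilon$ of a single exemplar.

For the lower bound, take $m$ pairs of instances, with distance $D$ within a pair and $2\epsilon$ between pairs. Add one instance at distance $\epsilon$ from all others, and let $k=m+1$. Then $D^*=D$ and $N^*=1$. A cluster of diameter below $2\epsilon$ meets at most one pair, so at least $m$ clusters need an exemplar. ∎

### 4.4 General Metrics When $\epsilon<D^*$

**Theorem 4.** *Fix rationals $0<\epsilon<D$, an integer $K\ge1$ and $\gamma\in(0,1)$. Unless P = NP, no polynomial-time algorithm, given $(X,d)$, $k$ and $N$, distinguishes the following cases.*

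*Yes: $D^*=D$, and some explained $k$-clustering has diameter $D$ and at most $N$ exemplars.*

*No: every explained $Kk$-clustering of diameter less than $2(D+\epsilon)$ has more than $n^{1-\gamma}N$ exemplars.*

In the Yes case $N^*\le N$. So an algorithm that guarantees diameter below $2(D^*+\epsilon)$, with $Kk$ clusters and $n^{1-\gamma}N^*$ exemplars, would distinguish the two cases.

**The construction.** Let $\psi$ be a monotone formula with $s$ variables and $t$ clauses, all nonempty. Apply Fact 3 to obtain $G$, $p$ and $\kappa$. We may assume $\kappa<\sqrt p$, since otherwise $\chi(G)\le\kappa\sqrt p$ and $\psi$ is satisfiable. We may also assume $p>4$ and $\sqrt p\ge2K\ln p+1$, since otherwise $G$ has bounded size and $\chi(G)$ can be computed.

Take the graph of Fact 4 for a prime $q\in[p,2p]$, and decompose it into perfect matchings. Keep one matching for each node $v$ of $G$, and *label* its edges by $v$. Call the resulting graph $H$ and its nodes *sites*. Each side of $H$ has $h=q^5$ sites. Call one side positive and the other negative. Set
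$$k=2h\kappa,\qquad N=hps,\qquad B=hp(s+t),\qquad M=B^{\lceil2/\gamma\rceil}+1.$$

For each edge $z$ of $H$, create a *gadget* $X_z$ with one *variable point* per variable and $M$ *clause points* per clause. Variable points are *attached* to both ends of $z$. The points of a positive clause are attached only to the positive end, and those of a negative clause only to the negative end.

Let $X$ be the disjoint union of the gadgets. Then $n\le BM$ is polynomially bounded, and
$$n^{1-\gamma}N\le B^2M^{1-\gamma}<M. \tag{3}$$

Join the points by two kinds of links, allowing parallel links.

- A *short link*, of length $\epsilon$, joins each clause point to the point of each variable of that clause in the same gadget.
- A *long link at site $a$*, of length $D$, joins distinct points $x\in X_z$ and $x'\in X_{z'}$ whenever both are attached to $a$ and the labels of $z,z'$ are equal or nonadjacent in $G$.

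Let $d$ be the minimum of $2(D+\epsilon)$ and the shortest-path distance along links. This is a metric.

A cluster *spans* $z$ if it contains points of both a positive and a negative clause in $X_z$.

**Lemma 3.** *If a cluster of diameter less than $2(D+\epsilon)$ spans distinct edges $z,z'$, then they share a site and their labels are nonadjacent in $G$.*

**Proof:** Links between gadgets exist only at shared sites, so $z$ and $z'$ lie in one component of $H$. Let $P$ be a shortest path in $H$ from the ends of $z$ to the ends of $z'$. Say it runs from $a$ to $a'$, where $z=\{a,b\}$ and $z'=\{a',b'\}$. By minimality, neither $b$ nor $b'$ lies on $P$. Also $b\ne b'$, since otherwise $P$ would have length zero and $z=z'$. Thus $b,P,b'$ is a path.

The cluster contains clause points $x\in X_z$ and $x'\in X_{z'}$ attached to $b$ and $b'$, respectively. They are joined by a path $\pi$ of links with length less than $2(D+\epsilon)<4D$. Let $w_1,\dots,w_r$ be the sites of its long links in order, so $1\le r\le3$. Put $w_0=b$ and $w_{r+1}=b'$.

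Removing the long links cuts $\pi$ into pieces numbered $0,\dots,r$. Piece $i$ stays in one gadget, whose edge is incident to both $w_i$ and $w_{i+1}$. Hence $w_0,\dots,w_{r+1}$ is a walk in $H$, possibly with pauses, that uses at most four edges. Since $w_1$ is an end of $z$ and $w_r$ is an end of $z'$, the path $P$ has at most two edges.

The walk and the path $b,P,b'$ together use at most eight edges, so by the girth bound their union is a tree. The walk must therefore visit every site of $P$. Let $j$ be the number of long links of $\pi$ at sites of $P$. Then $j$ is at least the number of sites on $P$, and in particular $j\ge1$.

The first link of $\pi$ is either short or a long link at $b$. The last is either short or a long link at $b'$. Neither is among the $j$ links, so they are distinct and $\pi$ has length at least $2\epsilon+jD$. It follows that $j=1$. Hence $a=a'$, and exactly one index $i$ has $w_i=a$.

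In the tree, $b$ and $w_{i-1}$ are neighbors of $a$ joined by a walk that avoids $a$. So $w_{i-1}=b$, and likewise $w_{i+1}=b'$. The long link at $a$ thus joins $X_z$ to $X_{z'}$, which means that the two labels are nonadjacent. ∎

**Proof of Theorem 4:** First suppose $\psi$ is satisfiable. Fix a satisfying assignment and a proper $\kappa$-coloring of $G$. Send each clause point to the site to which it is attached. Send each variable point to the positive end of its edge if the variable is true, and to the negative end otherwise. Group the points sent to each site by the color of their gadget's label.

This gives at most $k$ clusters, and any two points in a cluster are joined by a long link. The $N$ variable points serve as exemplars, because each clause point is in a cluster with a variable that satisfies it. Points of different gadgets are at distance at least $D$, and there are $hp>k$ gadgets. Hence $D^*=D$, and we are in the Yes case.

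Now suppose $\psi$ is unsatisfiable. By (3), it suffices to rule out an explained $Kk$-clustering with diameter less than $2(D+\epsilon)$ and fewer than $M$ exemplars. Assume one exists.

We claim that every edge $z$ is spanned. Each clause has a non-exemplar point in $X_z$. Its exemplar must be the point in $X_z$ of a variable of that clause; select one such variable for each clause. If no variable were selected by both a positive and a negative clause, the selections would give a satisfying assignment. So some variable is selected by both kinds, and the cluster of its point spans $z$.

For each cluster $C$, let $I_C$ be the set of labels of the edges it spans. By Lemma 3, $I_C$ is independent in $G$. The $h$ edges with a given label are pairwise disjoint, so by Lemma 3 they are spanned by distinct clusters. There are at most $2Kh\kappa$ clusters. Thus each node of $G$ lies in $I_C$ for at least a $1/(2K\kappa)$ fraction of the clusters.

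Sample $\lfloor2K\kappa\ln p\rfloor+1$ clusters uniformly and independently. A given node lies in none of their sets $I_C$ with probability less than $1/p$. Some sample therefore covers all nodes, and
$$\chi(G)\le2K\kappa\ln p+1\le\kappa\sqrt p.$$
This contradicts Fact 3, so we are in the No case. Fact 2 completes the proof. ∎

**Corollary 2.** *With $O(N\log n)$ exemplars, Joint SCCE has a polynomial-time algorithm with diameter at most $4D_N$ in general metrics and $3.7D_N$ in Euclidean space. Unless P = NP, no constant below 4 is possible in general metrics, even with $n^{1-\gamma}N$ exemplars.*

**Proof:** A solution with at most $N$ exemplars has at most $N$ nonempty clusters, so we may replace $k$ by $\min\{k,N\}$. The centers of Fact 1 cover $X$ with radius $R\le D^*\le D_N$.

If $R\le\epsilon$, use the centers as exemplars and assign instances to nearest centers. This gives diameter at most $2D_N$. Otherwise $\epsilon<D^*\le D_N$. Then the algorithm of [1] gives $4D_N$, and (2) with $\delta=1/200$ gives $3.7D_N$ in Euclidean space. For the lower bound, apply Theorem 4 with $\epsilon/D$ close to 1. ∎

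For SCCE itself, a constant number of clusters is already hard.

**Theorem 5.** *Fix rationals $0<\epsilon<D$ and $\gamma\in(0,1)$, and let $k=18$. Unless P = NP, no polynomial-time algorithm finds, on all inputs with $D^*=D$, an explained $k$-clustering with diameter less than $2(D+\epsilon)$ and at most $n^{1-\gamma}N^*$ exemplars.*

**Proof:** Let $G$ have node set $V$ with $p=|V|>18$. Define a metric $d_G$ on $V$ by giving adjacent nodes distance $2D$ and other distinct nodes distance $D$. Give $V\times\{-1,0,1\}$ the metric
$$d((u,i),(v,j))=d_G(u,v)+\epsilon|i-j|.$$
Form $X$ by replacing each $(v,\pm1)$ with $M$ copies at mutual distance $\min\{2\epsilon,D\}$. This is still a metric, since distinct original points are at distance at least $\epsilon$. The points $(v,0)$ cover $X$, so $N^*\le p$. Taking $M=(3p)^{\lceil2/\gamma\rceil}+1$ gives $n^{1-\gamma}N^*<M$.

If $\chi(G)\le6$, grouping points by color and second coordinate gives at most 18 clusters of diameter at most $D$. Since $p>18$, we have $D^*=D$.

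Now take any explained 18-clustering with fewer than $M$ exemplars. A copy of $(v,\pm1)$ can be explained only by itself or by $(v,0)$. So the cluster of $(v,0)$ contains copies of both $(v,1)$ and $(v,-1)$. If $u,v$ are adjacent and $(u,0),(v,0)$ share a cluster, that cluster has diameter at least $2D+2\epsilon$. A smaller diameter therefore yields a proper 18-coloring of $G$, and Fact 5 completes the proof. ∎

## 5 Related Work

**Explanation and Clustering.** The closest work is [1], and we know of no later improvement to its guarantee. The SCCE problem and the combination of Gonzalez's centers with greedy set cover come from that paper. Algorithm 1 adds the trimming step. Davidson, Gourru and Ravi [8] used satisfiability to show that describing given clusters by disjoint sets of tags is hard. Our variable points use disjointness in a similar way.

**Diameter Clustering.** Without exemplars, the optimal factor in general metrics is 2 [2, 9]. Encoding graph coloring by two distances is standard; see Megiddo [10]. In Euclidean space, Feder and Greene [11] proved hardness of approximation within about 1.969. For constant $k$, Fleischmann et al. [12] proved hardness within 1.304 and noted the $\sqrt2+\eta$ approximation that follows from [7]. Using those centers in the algorithm of [1] gives about $\sqrt2D^*+2\epsilon$, which Corollary 1 improves. These hardness results do not address the additive cost of exemplars.

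**Clustering with Side Constraints.** An exemplar and the instances it explains resemble a must-link group [13], although here the algorithm chooses the groups. Connected clustering [14] has a related difficulty, since an instance that supports others can belong to only one cluster. Nagarajan, Schieber and Shachnai [15] earlier used Euclidean geometry to beat a general-metric hardness threshold, for the $k$-supplier problem.

**Techniques.** The role of variance $\epsilon^2/2$ goes back to the averaging argument behind Jung's theorem and Rankin's packing bound [16]. Our greedy count is the usual set cover analysis. The last step of the proof of Theorem 4 is the classical comparison of fractional and integral covers [17].

## 6 Future Work and Conclusions

Assuming P ≠ NP, the best polynomial-time diameter guarantee for SCCE in general metrics, with $O(N^*\log n)$ exemplars, is $2(D^*+\epsilon)$ for $\epsilon<D^*$ and $2\epsilon$ for $\epsilon\ge D^*$. For Euclidean data, trimming neighborhoods beats the former bound in the same running time, at the cost of a constant factor in the number of exemplars.

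Theorem 2 shows that our Euclidean bound is sharp for the cluster radius, given the radius of the initial balls. It does not determine the best Euclidean diameter guarantee, which remains open. We also do not know whether the factors $1/\delta$ and $\log n$ in Theorem 1 must multiply. Our results concern the worst case, and the effect of trimming on real embeddings remains to be measured.
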